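\documentclass[12pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\parindent=0pt
\parskip6pt

\title{Greedy equilibria in competitive search\\ on infinitely many states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duvocelle, Flesch, Shi and Vermeulen proved that when players drawn from a fixed distribution compete to find an object moving on a finite state space, the subgame perfect equilibria coincide with the greedy strategy profiles. We ask how far this extends to countably infinite state spaces. Call a Markov chain traceable if, from each starting state, it almost surely agrees infinitely often with some deterministic sequence. For traceable chains the characterization persists. Our main result is a converse: every irreducible time-homogeneous chain that is not traceable has an initial distribution for which no greedy profile is subgame perfect, unless the column sums of its $t$-step transition matrices decay uniformly and exponentially. An example shows that this exception cannot be removed. It is not needed for simple random walks on connected locally finite graphs, or for random walks on countable groups. For simple random walk on $\Z^d$, the characterization holds for all initial distributions if and only if $d\le2$.\medskip

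\noindent
{\bf Keywords:} Search game; Greedy strategy; Subgame perfect equilibrium; Countable Markov chain; Random walk.
\end{abstract}

\section{Introduction}

We study the following game, due to Duvocelle, Flesch, Shi and Vermeulen \cite{DFSV}. An unseen object follows a Markov chain. In every period a lottery with fixed odds selects one of at least two players, who publicly inspects one state. Whoever finds the object wins. With finitely many states, it is shown in \cite{DFSV} that a strategy profile is subgame perfect if and only if it is greedy, meaning that a most likely state is always inspected. We call this statement the \emph{greedy characterization}. Its proof rests on the object being found with probability one. With infinitely many states the object may escape, and that proof no longer applies.

Our main result says that, apart from a class of chains that spread out exponentially fast, the possibility of escape makes the statement itself false. Call a transition matrix $P$ \emph{traceable} if, from each starting state, the object almost surely meets some deterministic sequence of states infinitely often. Call it \emph{diluting} if $\sup_y\sum_xP^t(x,y)$ is summable in $t$, which forces exponential decay. We prove that an irreducible, non-diluting matrix $P$ satisfies exactly one of the following.
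\begin{itemize}
\item It is traceable, and the greedy characterization holds for every initial distribution.
\item It is not traceable, and for some initial distribution no greedy profile is a subgame perfect equilibrium.
\end{itemize}
The same alternative holds for simple random walk on every infinite connected locally finite graph, and for every random walk on a countably infinite group. On a group, the first case occurs exactly when $\sum_t\max_yP^t(x,y)=\infty$. The dividing line is not recurrence: the characterization fails on $\Z^3$, but it is restored by attaching a suitable finite tree to each vertex.

The idea behind the converse is that equilibrium conditions impose a symmetry. If greedy play is always an equilibrium, then the heaviest atoms of a distribution can be moved to arbitrary vacant states at almost no loss in the amount that greedy search later finds. By moving them far apart, we show that only traceable and diluting chains allow this.

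Section \ref{literature} reviews earlier work, Section \ref{model} sets up the game, and Section \ref{example} gives an explicit counterexample on $\Z^3$. The main theorem is proved in Section \ref{main}. Section \ref{extensions} treats groups, graphs and time-varying chains, and shows that diluting chains are a true exception. Section \ref{conclusion} concludes.

\subsection{Related literature}\label{literature}

Search for a Markovian target by one searcher was studied by Pollock \cite{Pollock}; see Li \cite{Li} for recent progress on two states. Competition between searchers appears in Nakai \cite{Nakai}, and Alpern and Broom \cite{AB} give a recent model and further references.

The closest work is \cite{DFSV}. Besides proving the finite-state theorem, its authors describe an object that spreads over exponentially many states and may never be found. They remark that greedy play and equilibrium play can then differ, but give no criterion. Our positive result, Proposition \ref{positive}, is their argument combined with a new proof that the object is found. The companion paper \cite{DFStV} treats alternating turns, again on finitely many states. We know of no earlier necessary condition for the greedy characterization on an infinite state space.

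The capture of an invisible random walker by cooperating searchers on a finite graph is studied in \cite{KMP}. Traceability is related to the predictability profile of Benjamini, Pemantle and Peres \cite{BPP}, which measures how well a future position can be guessed. It is also related to collisions of independent walks \cite{KP}; in Corollary \ref{groups} we use the classical reduction of collisions to recurrence. Finally, two steps of our proof have analogues in the theory of greedy bases of Banach spaces. Comparing indicator vectors of sets of equal size recalls the democratic bases of Konyagin and Temlyakov \cite{KT}, and moving the largest coefficients recalls Property (A) of Albiac and Wojtaszczyk \cite{AW}. We use no result from that theory.

\subsection{The Model}\label{model}

\textbf{The Game.} The state space $S$ is countably infinite, and periods are numbered $t=0,1,2,\dots$. The position $X_t$ of the object is a Markov chain with initial distribution $\pi$ and transition matrix $P$. The matrix does not depend on time, except in Proposition \ref{growth}. We write $\PP_x$ and $\PP_\lambda$ for the law of the chain started from a state $x$ or a distribution $\lambda$.

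The set $I$ of players is finite or countable, with $|I|\ge2$. Numbers $q_i>0$ with $\sum_{i\in I}q_i=1$ are fixed throughout. The active player $i_t$ equals $i$ with probability $q_i$, independently of the past and of the object. He chooses a state $s_t$, and if $X_t=s_t$ he wins and the game stops. Each player maximizes his probability of winning.

\textbf{Masses.} It is convenient not to normalize beliefs. A \emph{mass} is a summable row vector $\mu\colon S\to[0,\infty)$. We write
\[|\mu|=\sum_x\mu(x),\qquad \norm{\mu}=\max_x\mu(x).\]
The unit mass at $x$ is $\delta_x$, the indicator of a finite set $A$ is $\one_A$, and $\mu^s$ is $\mu$ with its entry at $s$ replaced by $0$. Along a sequence of searches $(s_t)$, a mass $\mu$ evolves by
\[\mu_0=\mu,\qquad \mu_{t+1}=\mu_t^{s_t}P.\]
For a fixed sequence this evolution is linear in $\mu$, and $\mu_t\le\mu P^t$. If $\mu=\pi$, then $\mu_t(x)$ is the probability that $X_t=x$ and all earlier searches have failed. A state $s$ is \emph{greedy} for $\mu$ if $\mu(s)=\norm\mu$. A sequence is greedy for $\mu$ if $s_t$ is greedy for $\mu_t$ for every $t$.

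\textbf{Strategies \& Equilibria.} A history $h$ is a finite sequence of past searches, and $\mu_h$ is the mass that it produces from $\pi$. A strategy assigns a distribution on $S$ to each history. It is greedy if at each $h$ it uses only states that are greedy for $\mu_h$.

Given a profile $\sigma$, we generate $(i_t,s_t)$ for all $t$, as if every search failed. The payoff of player $i$ in the subgame at a history $h$ of length $T$ is
\[u_i(\sigma)(h)=\EE_{\sigma,h}\sum_{t\ge T}\one\{i_t=i\}\,\mu_t(s_t).\]
This is $|\mu_h|$ times his conditional winning probability. If $\mu_h=0$, all payoffs vanish and all states are greedy. A profile is a \emph{subgame perfect equilibrium} if no player can raise his payoff at any history by changing his own strategy. Scaling does not affect incentives, so any nonzero mass may serve as the initial distribution.

\textbf{Two classes of chains.} The matrix $P$ is \emph{traceable} if for every $x\in S$ there is a sequence $(y_t)$ in $S$ such that
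\[\PP_x(X_t=y_t\text{ for infinitely many }t)=1.\]
A recurrent chain is traceable, with $y_t=x$. If $\sum_t\norm{\delta_xP^t}<\infty$ for some $x$, then $P$ is not traceable, by the Borel--Cantelli lemma.

Let $\beta_t=\sup_y\sum_xP^t(x,y)$, so that $\norm{\mu P^t}\le\beta_t\norm\mu$. The matrix $P$ is \emph{diluting} if $\sum_t\beta_t<\infty$. As $\beta_{t+r}\le\beta_t\beta_r$, this means that the largest atom of every mass shrinks at a uniform exponential rate. A diluting matrix is not traceable, and a doubly stochastic matrix is never diluting.

A nonempty set of states is \emph{closed} if the chain cannot leave it. Since $S$ is infinite, an irreducible chain has no finite closed set.

\subsection{An illustrative example}\label{example}

Let the object perform simple random walk on $\Z^3$, and put $p_t=\norm{\delta_0P^t}$. On $\Z^d$ this quantity is of order $t^{-d/2}$, by the local central limit theorem \cite{LL}. Thus $p=\sum_{t\ge1}p_t$ is finite, and $p_1=1/6$. For integers $M\ge1$ and $L>2M$, and for $\veps>0$, take the initial mass
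\[\mu=\one_Z+(1+\veps)\,\delta_{2e_2},\qquad Z=\{0,Le_1,2Le_1,\dots,MLe_1\}.\]
Each point of $Z$ spreads into a cloud, and these $M+1$ clouds are disjoint while $t<L/2$. Fix any greedy profile and suppose that player $i$ is active in period $0$.

\textbf{Case 1.} He follows his strategy and searches $2e_2$. Only $\one_Z$ remains, so his payoff is at most
\[1+\veps+q_i\sum_{t\ge1}\norm{\one_ZP^t}\ \le\ 1+\veps+q_i\Big(p+(M+1)\sum_{t\ge L/2}p_t\Big).\]

\textbf{Case 2.} He searches $MLe_1$ and returns to his strategy afterwards. The atoms at $0$ and $2e_2$ both feed the site $e_2$, so $\norm{\mu_1}\ge p_1+1/6$. In each period $t\le M$ at least one of the $M+1$ clouds is still untouched, so $\norm{\mu_t}\ge p_t$. His payoff is therefore at least
\[1+q_i\Big(\frac16+p-\sum_{t>M}p_t\Big).\]

Choose $M$ large, then $L$ large, and $\veps$ small. Case 2 is then strictly better, so no greedy profile is even a Nash equilibrium. The player gains by leaving two nearby atoms to merge. This construction uses the geometry of $\Z^3$ and the fact that all clouds spread alike. Neither is available for a general chain.

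\section{Greedy equilibria and traceable chains}\label{main}

We first extend the greedy characterization to traceable chains. The rest of the section builds up to the converse, Theorem \ref{thm}.

\begin{prop}\label{positive}
If $P$ is traceable, then for every initial distribution the subgame perfect equilibria coincide with the greedy profiles.
\end{prop}

\textsc{Proof.}

\textsc{Step 1.} If $\sigma_i$ is greedy, then $u_i(\sigma)(h)\ge q_i|\mu_h|$ for every $h$, whatever the other players do.

\textsc{Proof of Step 1.} Let $h$ have length $T$ and put $R=\EE_{\sigma,h}\sum_{t\ge T}\norm{\mu_t}$. The player $i_t$ is drawn independently of $\mu_t$. Hence $u_j(\sigma)(h)\le q_jR$ for every $j$, with equality for $j=i$. In particular $R\le1/q_i$, so almost every realized sequence $(s_t)$ satisfies $\sum_t\norm{\mu_t}<\infty$.

Fix such a sequence, and let $U$ be the event that $X_t\ne s_t$ for all $t$. Let $\pi(x)>0$ and let $(y_t)$ be the sequence that traceability provides for $x$. Then
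\[\pi(x)\sum_t\PP_x(X_t=y_t,\ U)\le\sum_t\mu_t(y_t)<\infty.\]
So on $U$ there are $\PP_x$-almost surely only finitely many $t$ with $X_t=y_t$, which forces $\PP_x(U)=0$. The object is thus found almost surely. It follows that $|\mu_h|=\sum_ju_j(\sigma)(h)\le R$, and so $u_i(\sigma)(h)=q_iR\ge q_i|\mu_h|$.

\textsc{Step 2.} The two sets of profiles coincide.

\textsc{Proof of Step 2.} We argue as in \cite{DFSV}. By Step 1, greedy opponents leave at most $q_i|\mu_h|$ to player $i$, and a greedy strategy secures this amount. So greedy profiles are subgame perfect. Conversely, in a subgame perfect equilibrium each player $i$ gets at least $q_i|\mu_h|$ at every $h$, and therefore exactly this amount. If he is active at $h$ and searches $s$, he gets $\mu_h(s)+q_i(|\mu_h|-\mu_h(s))$. As $q_i<1$, only greedy states maximize this expression. \qed

For the converse we examine a much weaker property of $P$:
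\begin{equation}\tag{G}\label{G}
\text{for every initial distribution, some greedy profile is subgame perfect.}
\end{equation}
For a mass $\mu$ define
\[V(\mu)=\sup\Big\{\sum_{t\ge0}\norm{\mu_t}:(s_t)\text{ is greedy for }\mu\Big\},\qquad W(\mu)=V(\mu P).\]
Thus $V$ is the most that greedy search can find, and $W$ is the same quantity when the object moves once before the search starts. We also need
\[N(\mu)=\sum_{t\ge0}\norm{\mu P^t},\qquad K=\sup_xN(\delta_x)\in[1,\infty].\]
The function $N$ is monotone, homogeneous and subadditive, and $V\le N$. If $K<\infty$, then $N(\mu)\le K|\mu|$. We never assume that $V$ is monotone or continuous. Fix one player $i$, and write $q=q_i$ and $\kappa=(1-q)/q$.

\begin{lemma}\label{tools}
Assume \eqref{G}.
\begin{enumerate}
\item[(i)] For every mass $\mu$ and every state $s$,
\[V(\mu)\ge\mu(s)+W(\mu^s)-\kappa\big(\norm\mu-\mu(s)\big).\]
\item[(ii)] Let $\nu$ be a mass and let $m>0$ satisfy $m\ge\norm\nu$. Let $A$ and $Z$ be disjoint finite sets of equal size on which $\nu$ vanishes. For every $\veps>0$ there is a mass $\alpha$ with
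\[m\one_Z\le\alpha\le2m\one_Z\qquad\text{and}\qquad W(\nu+m\one_A)\ge W(\nu+\alpha)-\veps.\]
\item[(iii)] Let the masses $\rho$ and $\omega$ both evolve along a sequence that is greedy for $\rho$. For every $T$,
\[V(\rho+\omega)\ge\sum_{t<T}\norm{\rho_t}-\kappa\sum_{t<T}\norm{\omega P^t}+V(\rho_T+\omega_T).\]
\end{enumerate}
\end{lemma}

\textsc{Proof.} (i) We may assume $\mu\ne0$. Let $\sigma$ be a greedy subgame perfect equilibrium for the initial mass $\mu$, and let $F(h)$ be the expected total mass found from $h$ onward. All players are greedy, so $F(h)\le V(\mu_h)$ and $u_j(\sigma)(h)=q_jF(h)$ for all $j$.

Player $j$ cannot gain by changing his action at $h$ alone. Hence every state that he uses at $h$ maximizes $\mu_h(s)+q_jF(hs)$ over $s\in S$. In particular it maximizes $F(hs)$ among the greedy states, so
\[F(h)=\norm{\mu_h}+\max\{F(hs):s\text{ is greedy for }\mu_h\}.\]
Iterating along an arbitrary greedy sequence and using $F\ge0$ gives $F(h)\ge V(\mu_h)$. Therefore $F(h)=V(\mu_h)$ at every history, including those after a deviation. The optimality condition of player $i$ at the empty history now reads
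\[\norm\mu+q\big(V(\mu)-\norm\mu\big)\ge\mu(s)+qW(\mu^s),\]
which rearranges to (i).

(ii) Let a mass $\rho$ vanish at two distinct states $a$ and $z$, and let $m'>\max\{m,\norm\rho\}$. The only greedy state for $\mu=\rho+m\delta_a+m'\delta_z$ is $z$, so $V(\mu)=m'+W(\rho+m\delta_a)$. Apply (i) with $s=a$. Since $1+\kappa=1/q$, we get
\begin{equation}\label{swap}
W(\rho+m\delta_a)\ge W(\rho+m'\delta_z)-(m'-m)/q.
\end{equation}
Write $A=\{a_1,\dots,a_k\}$ and $Z=\{z_1,\dots,z_k\}$. Choose $\eta>0$ with $k\eta\le m$ and $k^2\eta\le q\veps$. Start from $\nu+m\one_A$ and, for $j=1,\dots,k$ in turn, replace $m\delta_{a_j}$ by $(m+j\eta)\delta_{z_j}$. Each new atom is strictly heavier than all atoms present, so \eqref{swap} applies. The total loss is at most $k^2\eta/q\le\veps$.

(iii) For $\mu=\rho_t+\omega_t$ we have $\mu(s_t)\ge\norm{\rho_t}$ and $\norm\mu-\mu(s_t)\le\norm{\omega_t}\le\norm{\omega P^t}$. Apply (i) to this mass and the state $s_t$, and add the inequalities for $t<T$. \qed

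The argument now splits according to whether $K$ is finite.

\begin{prop}\label{infinite}
Suppose that \eqref{G} holds, that $P$ has no finite closed set, and that $K=\infty$. Then $P$ is traceable.
\end{prop}

\textsc{Proof.} For a sequence $y=(y_t)$, let $C_y$ be the number of periods $t\ge0$ with $X_t=y_t$. Note that $N(\delta_x)=\max_y\EE_xC_y$. For each integer $M\ge2$ put
\[Y_M=\{x\in S:\ \PP_x(C_y<M)\le1/M\text{ for some sequence }y\}.\]
These sets decrease with $M$.

\textsc{Step 1.} Every $Y_M$ is infinite.

\textsc{Proof of Step 1.} Suppose that $Y_M$ is empty. Then $\PP_x(C_y\ge M)\le1-1/M$ for all $x$ and $y$. The Markov property, applied one period after every $M$-th coincidence, gives $\PP_x(C_y\ge jM)\le(1-1/M)^j$. Hence $K\le M^2$, a contradiction.

So all $Y_M$ are nonempty. If one of them is finite, then some state $z$ belongs to all of them. Let $P^r(z,x)>0$. If $y$ witnesses $z\in Y_M$, then the shifted sequence $y'=(y_{r+t})_{t\ge0}$ satisfies
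\[P^r(z,x)\,\PP_x(C_{y'}<M-r)\le\PP_z(C_y<M)\le1/M.\]
As $M$ is arbitrary, $x$ also belongs to all the sets $Y_M$. The states reachable from $z$ then form a finite closed set, contrary to assumption.

\textsc{Step 2.} For every finite set $A$ we have $W(\one_A)=|A|$.

\textsc{Proof of Step 2.} Let $k=|A|$ and choose $Z\subseteq Y_M\setminus A$ of size $k$. Lemma \ref{tools}(ii) gives a mass $\alpha$ with $\one_Z\le\alpha\le2\cdot\one_Z$ and $W(\one_A)\ge W(\alpha)-1/M$. Start the object from $\alpha$, make no search in period $0$, and follow a greedy sequence $s_1,s_2,\dots$ from period $1$ on. Let $U$ be the event that $X_t\ne s_t$ for all $t\ge1$.

Take $z\in Z$ with witness $y$. For $t\ge1$, the number $\alpha(z)\PP_z(X_t=y_t,\ U)$ is at most the surviving mass at $y_t$ in period $t$. By greediness it is at most the mass found in that period. Summing over $t\ge1$ gives
\[(M-1)\,\PP_z(C_y\ge M,\ U)\le|\alpha|\le2k.\]
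Hence $\PP_z(U)\le1/M+2k/(M-1)$, and
\[W(\alpha)\ge\sum_{z\in Z}\big(1-\PP_z(U)\big)\ge k\Big(1-\frac1M-\frac{2k}{M-1}\Big).\]
Letting $M\to\infty$ gives $W(\one_A)\ge k$. The reverse inequality is trivial.

\textsc{Step 3.} The matrix $P$ is traceable.

\textsc{Proof of Step 3.} Let $\lambda$ be a distribution and let $\veps>0$. Choose a finite set $A$ with $\lambda(A)>1-\veps/2$. By Step 2 there is a finite sequence $y_1,\dots,y_L$ with
\[\sum_{x\in A}\PP_x(X_t\ne y_t\text{ for all }1\le t\le L)<\veps/2.\]
Under $\PP_\lambda$, the object avoids this sequence with probability less than $\veps$.

Now fix $x$ and build an infinite sequence in consecutive blocks. For the $n$-th block take $\veps=2^{-n}$, and let $\lambda$ be the $\PP_x$-law of the position in the last period before that block. By the Borel--Cantelli lemma, almost surely all but finitely many blocks contain a coincidence. \qed

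\begin{prop}\label{finite}
Suppose that \eqref{G} holds and that $K<\infty$. Then $P$ is diluting.
\end{prop}

\textsc{Proof.} We compare an arbitrary finite set with a widely scattered set of the same size. The difficulty is that the scattered atoms might be easy to find during different, very late intervals of time, so that their contributions add up. The number $\gamma$ below measures this effect, and Steps 3 and 4 rule it out.

\textsc{Step 1.} For every mass $\mu$ we have $N(\mu)\le KV(\mu)$.

\textsc{Proof of Step 1.} Along a greedy sequence,
\[\mu P^t=\mu_t+\sum_{r<t}\norm{\mu_r}\,\delta_{s_r}P^{t-r}.\]
Take norms and sum over $t$. This gives $N(\mu)\le\sum_t\norm{\mu_t}+(K-1)\sum_r\norm{\mu_r}\le KV(\mu)$.

\textsc{Step 2.} There are numbers $c_t\ge0$ and $\gamma\ge0$, with $c:=\sum_tc_t\le K$, that have the following property. For each $k\ge1$ there are sets $Z_1,Z_2,\dots$ of size $k$ such that, for all $t\ge0$ and $y\in S$, as $n\to\infty$,
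\begin{equation}\label{scatter}
(\one_{Z_n}P^t)(y)\to0,\qquad\norm{\one_{Z_n}P^t}\to c_t,\qquad N(\one_{Z_n})\to c+k\gamma.
\end{equation}
The first limit, at $t=0$, says that $Z_n$ eventually avoids any given finite set.

\textsc{Proof of Step 2.} Fix a state $o$. Since $N(\delta_o)<\infty$, for every pair $(t,y)$ we have
\[\EE_o\,P^t(X_T,y)=P^{T+t}(o,y)\to0\qquad(T\to\infty).\]
Enumerate these pairs. For each $n$ we can then choose a state $z_n$ such that the sum of $P^t(z_n,y)$ over the first $n$ pairs is at most $1/n$. Thus $P^t(z_n,y)\to0$ for all $t$ and $y$. After passing to a subsequence, $\norm{\delta_{z_n}P^t}$ converges to some $c_t$ for each $t$, and $N(\delta_{z_n})$ converges to a limit that is at most $K$. By Fatou's lemma this limit equals $c+\gamma$ with $\gamma\ge0$. This settles the case $k=1$.

For any fixed mass $\rho$ we claim that, as $r\to\infty$,
\begin{equation}\label{add}
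\norm{(\rho+\delta_{z_r})P^t}\to\max\{\norm{\rho P^t},c_t\},\qquad
N(\rho+\delta_{z_r})\to\sum_t\max\{\norm{\rho P^t},c_t\}+\gamma.
\end{equation}
The first limit holds because $\rho P^t$ is uniformly small outside a large finite set, while $\delta_{z_r}P^t$ tends to $0$ on that set. For the second, split the sum defining $N$ at a period $L$. The first limit handles the terms with $t<L$. The sum of the other terms differs by at most $\sum_{t\ge L}\norm{\rho P^t}$ from $\sum_{t\ge L}\norm{\delta_{z_r}P^t}$, which tends to $\gamma+\sum_{t\ge L}c_t$. As $N(\rho)$ and $c$ are finite, letting $L\to\infty$ proves \eqref{add}.

Suppose that the sets $Z_n$ satisfy \eqref{scatter} for $k$. By dominated convergence,
\[\sum_t\max\{\norm{\one_{Z_n}P^t},c_t\}=N(\one_{Z_n})+\sum_t\big(c_t-\norm{\one_{Z_n}P^t}\big)^+\to c+k\gamma.\]
Apply \eqref{add} to $\rho=\one_{Z_n}$. Choose $r\ge n$ so large that $z_r\notin Z_n$ and that both expressions in \eqref{add} are within $1/n$ of their limits, the first one for all $t\le n$. The resulting sets $Z_n\cup\{z_r\}$ satisfy \eqref{scatter} for $k+1$.

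\textsc{Step 3.} Let $\nu$ be a finitely supported mass, let $m>0$ satisfy $m\ge\norm\nu$, and let $A$ be a nonempty finite set on which $\nu$ vanishes. Then
\begin{equation}\label{level}
W(\nu+m\one_A)\ge W(\nu)+\frac{\gamma}{K}\,m|A|-2\kappa Km.
\end{equation}

\textsc{Proof of Step 3.} Take the sets $Z_n$ for $k=|A|$. For large $n$, Lemma \ref{tools}(ii) gives a mass $\alpha$, depending on $n$, with
\[m\one_{Z_n}\le\alpha\le2m\one_{Z_n},\qquad W(\nu+m\one_A)\ge W(\nu+\alpha)-1/n.\]
Put $\rho=\nu P$ and $\omega=\alpha P$. Fix a period $T$ and a greedy sequence $(s_t)$ for $\rho$, neither depending on $n$. Step 1 and the monotonicity of $N$ give $V(\rho_T+\omega_T)\ge N(\omega_T)/K$. So Lemma \ref{tools}(iii) yields
\[W(\nu+\alpha)\ge\sum_{t<T}\norm{\rho_t}-2\kappa m\sum_{t=1}^{T}\norm{\one_{Z_n}P^t}+\frac{N(\omega_T)}{K}.\]
As $n\to\infty$, the second sum tends to $c_1+\dots+c_T\le K$. The mass $\omega P^T-\omega_T$ has total
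\[\sum_{t<T}\omega_t(s_t)\le2m\sum_{t<T}(\one_{Z_n}P^{t+1})(s_t)\to0.\]
Since $N$ is subadditive and $N(\cdot)\le K|\cdot|$, it follows that $N(\omega_T)\ge mN(\one_{Z_n}P^{T+1})-o(1)$. By \eqref{scatter}, $N(\one_{Z_n}P^{T+1})$ tends to $k\gamma+\sum_{t>T}c_t\ge k\gamma$. Therefore
\[W(\nu+m\one_A)\ge\sum_{t<T}\norm{\rho_t}-2\kappa Km+\frac{\gamma}{K}\,mk.\]
Let $T\to\infty$ and take the supremum over the greedy sequences for $\rho$.

\textsc{Step 4.} We have $\gamma=0$.

\textsc{Proof of Step 4.} Let $\lambda=\delta_oP^T$. Choose a finite subset of its support that carries probability at least $1/2$. On this set round each entry of $\lambda$ down to an integer power of $2$, and elsewhere replace it by $0$. The resulting mass $\nu$ satisfies $\nu\le\lambda$ and $|\nu|\ge1/4$. Its distinct positive values add up to at most $2\norm\lambda$.

Build $\nu$ from the zero mass by adding its level sets in increasing order of height, and apply \eqref{level} each time. We obtain
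\[N(\lambda)\ge N(\nu P)\ge W(\nu)\ge\frac{\gamma}{4K}-4\kappa K\norm\lambda.\]
Both $N(\lambda)$ and $\norm\lambda$ tend to $0$ as $T\to\infty$, because $N(\delta_o)<\infty$. Hence $\gamma=0$.

\textsc{Step 5.} The matrix $P$ is diluting.

\textsc{Proof of Step 5.} Let $A$ be a nonempty finite set and take the sets $Z_n$ for $k=|A|$. This time we use Lemma \ref{tools}(ii) to move atoms from $Z_n$ to $A$. For large $n$ it gives a mass $\alpha\ge\one_A$ with $W(\alpha)\le W(\one_{Z_n})+1$. By Step 1,
\[N(\one_AP)\le N(\alpha P)\le KW(\alpha)\le K\big(N(\one_{Z_n})+1\big).\]
By Step 4, $N(\one_{Z_n})\to c\le K$. Thus $\sum_{t\ge1}\norm{\one_AP^t}\le K(K+1)$, whatever the size of $A$. As $A$ increases to $S$, the term $\norm{\one_AP^t}$ increases to $\beta_t$. So $\sum_{t\ge1}\beta_t\le K(K+1)$. \qed

\begin{theorem}\label{thm}
Let $P$ be a transition matrix on a countably infinite set. Assume that $P$ is not diluting and has no finite closed set. The following are equivalent.
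\begin{enumerate}
\item[(a)] $P$ is traceable.
\item[(b)] For every initial distribution, the subgame perfect equilibria coincide with the greedy profiles.
\item[(c)] For every initial distribution, some greedy profile is subgame perfect.
\end{enumerate}
If (a) fails and every row of $P$ has finite support, then (c) fails for a finitely supported initial distribution.
\end{theorem}

\textsc{Proof.} Proposition \ref{positive} shows that (a) implies (b). Greedy profiles exist, so (b) implies (c). Statement (c) is \eqref{G}. Under it, Proposition \ref{finite} excludes $K<\infty$, and Proposition \ref{infinite} then gives (a).

For the last assertion, note that Lemma \ref{tools}(i) for a mass $\mu\neq0$ uses \eqref{G} only for the initial distribution $\mu/|\mu|$. If the rows of $P$ have finite support, the proofs of Propositions \ref{infinite} and \ref{finite} need Lemma \ref{tools}(i) only for finitely supported masses. \qed

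\section{Extensions \& Variations}\label{extensions}

\subsection{Classes of chains with a complete answer}

$\bullet$ \textbf{Random walks on groups.} Let $S$ be a countably infinite group and let $X_{t+1}=X_t\xi_t$, where the steps $\xi_t$ are independent with a common law $\theta$. We assume neither symmetry nor irreducibility. Write $\theta^{*t}$ for the law of a product of $t$ steps, and $p_t=\norm{\theta^{*t}}$.

\begin{cor}\label{groups}
For a random walk on a countably infinite group, each of (a), (b) and (c) is equivalent to $\sum_tp_t=\infty$.
\end{cor}

\textsc{Proof.} Suppose that $\sum_tp_t<\infty$. Then the walk is not traceable. It has no finite closed set $D$, since such a set would give $p_t\ge1/|D|$ for all $t$. It is doubly stochastic, hence not diluting. By Theorem \ref{thm}, all three statements fail.

Suppose that $\sum_tp_t=\infty$. The sequence $p_t$ is nonincreasing, so $\sum_tp_{2t}=\infty$. Let $X'$ be an independent copy of $X$ with the same starting state. By the Cauchy--Schwarz inequality,
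\[p_{2t}\le\sum_g\theta^{*t}(g)^2=\PP(X_t=X'_t).\]
The process $X_t^{-1}X'_t$ is a time-homogeneous Markov chain started at the identity, and its expected number of returns is infinite. So it returns infinitely often almost surely. By Fubini's theorem, almost every realization of $X'$ can serve as the sequence $(y_t)$. This proves (a), and Proposition \ref{positive} gives (b) and (c). \qed

For simple random walk on $\Z^d$ the criterion holds exactly when $d\le2$. It also holds for every walk on $\Z^2$ whose steps have finite variance, including the transient walks with a drift. Indeed, by Chebyshev's inequality half of $\theta^{*t}$ lies on $O(t)$ sites.

$\bullet$ \textbf{Random walks on graphs.} For simple random walks the assumption on dilution can be dropped, even if the degrees are unbounded.

\begin{cor}\label{graphs}
For simple random walk on an infinite, connected, locally finite simple graph, (a), (b) and (c) are equivalent. If they fail, then (c) fails for a finitely supported initial distribution.
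\end{cor}

\textsc{Proof.} By Theorem \ref{thm}, it suffices to show that a diluting walk cannot satisfy \eqref{G} for all finitely supported distributions. Suppose that it does. Let $B=\sum_t\beta_t$, let $d(x)$ be the degree of $x$, and fix a vertex $o$. For $x\ne o$ and $\veps>0$, Lemma \ref{tools}(ii) gives $\alpha\ge\delta_o$ with
\[\frac1{d(o)}-\veps\le W(\alpha)-\veps\le W(\delta_x)\le N(\delta_xP)\le\frac{B}{d(x)}.\]
So all degrees are at most $\Delta=Bd(o)$. By reversibility,
\[\sum_xP^t(x,y)=\sum_x\frac{d(y)}{d(x)}P^t(y,x)\ge\frac1\Delta\]
for every $t$, which contradicts $B<\infty$. \qed

On graphs, traceability is sensitive to changes that do not affect transience.

\begin{prop}\label{trees}
Let $\Gamma$ be an infinite connected simple graph with maximal degree $\Delta<\infty$. One can attach a finite tree to each vertex so that the new graph has maximal degree $\Delta+1$ and its simple random walk is traceable.
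\end{prop}

\textsc{Proof.} List the vertices as $v_1,v_2,\dots$. Join $v_k$ by an edge to the root of a complete binary tree of depth $D_k$, to be chosen. Start the walk at $v_1$ and let $\tau_k$ be the first time that it visits $\{v_l:l\ge k\}$. This time is almost surely finite, and its law depends only on $D_1,\dots,D_{k-1}$. Put $T_0=0$. For $k=1,2,\dots$ set $D_k=T_{k-1}+1$, and then choose $T_k>T_{k-1}$ with $\PP(\tau_{k+1}>T_k)\le2^{-k}$. Define $y_0=v_1$, and $y_t=v_k$ for $T_{k-1}<t\le T_k$.

Say that the walk sets a record when it first visits some $v_k$ without having visited any $v_l$ with $l>k$. Almost surely there are infinitely many records. At a record, the walk steps into the attached tree with probability at least $1/(\Delta+1)$. Inside the tree it moves towards the leaves with probability $2/3$, so it reaches a leaf before returning to $v_k$ with probability at least $1/2$. Whether all this happens is decided before the next record. By the strong Markov property, it happens at infinitely many records almost surely.

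After such an excursion the walk is back at $v_k$ at a time $t$ with $D_k<t<\tau_{k+1}$. Almost surely $\tau_{k+1}\le T_k$ for all large $k$, and then $X_t=v_k=y_t$. Finally, if $P^r(v_1,x)>0$, the shifted sequence $(y_{r+t})$ works for the starting state $x$. \qed

Applied to $\Z^3$, this gives a transient graph of bounded degree on which the greedy characterization holds for every initial distribution.

\subsection{Variations where the theorem fails or takes another form}

$\bullet$ \textbf{Diluting chains.} The assumption on dilution in Theorem \ref{thm} cannot be removed.

\begin{prop}\label{exception}
There is an irreducible diluting chain, necessarily not traceable, that satisfies (b).
\end{prop}

\textsc{Proof.} Let $S$ be the set of finite words over $\{1,2,3,4\}$, and choose $\eta_x>0$ with $\sum_x\eta_x<1/4$. From the word $x$ the object moves to each of $x1$, $x2$, $x3$ with probability $1/4$, to $x4$ with probability $1/4-\eta_x$, and to the empty word with probability $\eta_x$. The chain is irreducible, and it is diluting because $\beta_1=1/4$.

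For every mass $\rho$, the maximum of $\rho P$ equals $\norm\rho/4$ and is attained at three or more states. So if $s$ is searched when the mass is $\mu$, the largest atom $t\ge1$ periods later is $4^{-t}\norm{\mu^s}$, whatever is searched in between. Against any opponents, the best continuation payoff of player $i$ is therefore $q_i\norm{\mu^s}/3$, and every greedy strategy attains it. Consequently a profile is subgame perfect if, at each history, each player $i$ uses only maximizers of
\[f_i(s)=\mu(s)+q_i\norm{\mu^s}/3\]
and these are greedy. Conversely, a subgame perfect equilibrium uses only such maximizers.

It remains to see that the maximizers of $f_i$ are exactly the greedy states. Let $m_1\ge m_2$ be the two largest entries of $\mu$, counted with multiplicity. Every greedy state gives $m_1+q_im_2/3$. Any other state $s$ has $\mu(s)<m_1$ and $\mu(s)\le m_2$, and gives $\mu(s)+q_im_1/3$. This is smaller by at least $(1-q_i/3)(m_1-\mu(s))>0$. \qed

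$\bullet$ \textbf{Time-varying chains.} Now let the matrix $P_t$ depend on the period, as in \cite{DFSV}. The positive result there has a bounded number of possible positions, and the example of escape has exponentially many. The exact threshold is as follows.

\begin{prop}\label{growth}
Let $n_t\ge2$ be integers. The greedy characterization holds for every time-varying chain in which $X_t$ has at most $n_t$ possible values for each $t$, if and only if $\sum_t1/n_t=\infty$.
\end{prop}

\textsc{Proof.} Suppose that the sum diverges. Draw the states $y_t$ independently, each uniformly from the support of $X_t$. Given the path of the object, the events $\{X_t=y_t\}$ are independent and have probabilities at least $1/n_t$, so infinitely many occur almost surely. By Fubini's theorem, some deterministic sequence is met infinitely often almost surely. This is all that the proof of Proposition \ref{positive} needs.

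Suppose that the sum converges, so that $r=1-\prod_{t\ge1}(1-1/n_t)<1$. Let the object start in states $1$ and $2$ with probabilities $\frac12+\veps$ and $\frac12-\veps$. In the first transition, state $1$ stays put and state $2$ moves to a uniform point of $\{1,\dots,n_1\}$. For $t\ge2$, the position $X_t$ is uniform on $\{1,\dots,n_t\}$ and independent of the past. Under any greedy profile, a player $i$ who is active in period $0$ gets $\frac12+\veps+q_ir(\frac12-\veps)$. By searching state $2$ instead he gets $\frac12-\veps+q_i(\frac12+\veps)$, which is larger for small $\veps>0$. \qed

\section{Conclusion}\label{conclusion}

For irreducible, non-diluting, time-homogeneous chains on a countably infinite state space, the greedy characterization of \cite{DFSV} holds for all initial distributions exactly when the chain is traceable. Otherwise, some initial distribution admits no greedy subgame perfect equilibrium at all. The criterion holds without exception for random walks on countably infinite groups and for simple random walks on infinite connected locally finite graphs. We have not classified the diluting chains that, like the one in Proposition \ref{exception}, retain the characterization. Nor have we described the equilibria that replace greedy play, even for simple random walk on $\Z^3$.

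\end{document}
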